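# Convergence of Observed Controlled Diffusions without Coupling of Cell Size and Sampling Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A controlled diffusion that is sampled at intervals $\tau$ and located only up to a cell of size $h$ yields a matrix of cell-to-cell transitions. Pareigis proved that the value function of this Markov chain converges if $h/\tau\to0$. We show that no relation between $h$ and $\tau$ is needed if a different chain is built from the same data, by counting crossings of cell faces and corners. We treat periodic problems with finitely many controls, Lipschitz drift and cost, a positive $C^{1,\nu}$ sampling density, and a $C^{1,\nu}$ noise coefficient that may be degenerate and controlled. The new value functions converge uniformly however $h$ and $\tau$ tend to zero. For smooth, uniformly elliptic problems with uncontrolled noise the error is $O(h^2+\tau)$. For smooth, uniformly elliptic problems, $k$ sampling intervals and a sufficiently fine computational grid give $O(h^{2k}+\tau^k)$. In an example, the original chain has an error of order at least $h$ for all small $h$ and $\tau$. The bounds concern exact transition frequencies and their long-run empirical estimates.

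## 1 Introduction

A learning system can reduce a Controlled Diffusion Process (CDP) to a finite problem by recording, every $\tau$ units of time, which cell of a grid contains the state. The usual next step is to solve the Markov Decision Problem whose transition probabilities are the recorded frequencies. Pareigis [1, Theorem 3] proved, using the theory of Kushner and Dupuis [2], that the resulting value functions converge when the cell size satisfies $h/\tau\to0$. Bayraktar and Kara [3] gave error bounds for this kind of aggregation. Their bounds contain a term of order $h/\tau$ and the term $\tau^{1/4}$ from [4]. Unbounded domains and average costs are treated in [5]. Higher orders in $\tau$ were obtained in [6, 7, 8] by combining several sampling intervals, but there the state is observed exactly.

Some coupling is unavoidable for the recorded chain, because rounding to cells adds variance at every step. We show that the recorded data suffer from no such restriction. Whether a transition crosses a grid hyperplane can be read off from the two cells without any rounding error. The numbers of crossings determine the drift and the full diffusion matrix for every ratio of $h$ to $\tau$. On a periodic domain, with Lipschitz drift and cost and with $C^{1,\nu}$ noise and sampling density, this gives a chain that converges unconditionally. For smooth elliptic drift control the chain is of second order in $h$, which the recorded chain cannot achieve in general.

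Estimating a scalar noise coefficient from level crossings is classical [9]. Delattre and Jacod [10] and Rosenbaum [11] estimate it from rounded paths. In particular [11], following Delattre, uses absolute increments to allow coarse rounding. Our statistic $S_i$ is a localized form of these ideas, and our statistic $F_i$ measures the Fokker–Planck current. What we add is the recovery of all coefficients in any dimension, uniformly in $h/\sqrt\tau$, and the resulting theorem for value functions. The extrapolation over sampling intervals follows [6, 7, 8].

Section 2 fixes the control problem. Section 3 defines the new chain and states the main theorem. Section 4 identifies the coefficients from the counts, and section 5 proves convergence of the value functions. Section 6 compares the two chains in an example.

## 2 Controlled Diffusions on a Periodic Domain

Let $\Omega=\mathbb R^n/\mathbb Z^n$. We identify functions on $\Omega$ with periodic functions on $\mathbb R^n$. The state obeys

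$$d\xi(t)=b(\xi(t),u(t))\,dt+\sigma(\xi(t),u(t))\,dW(t),\tag{1}$$

where $u(t)$ is adapted and takes values in a finite set $U$. Put $a=\sigma\sigma^T$. For a cost $r$ and a discount $\beta>0$, the value function is

$$V(x)=\inf_{u(\cdot)}\mathbb E_x^u\int_0^\infty e^{-\beta t}r(\xi(t),u(t))\,dt .$$

The corresponding Hamilton–Jacobi–Bellman equation is

$$\min_{u\in U}\{\mathcal L^uV-\beta V+r(\cdot,u)\}=0,\qquad \mathcal L^u=\tfrac12a(\cdot,u):D^2+b(\cdot,u)\cdot\nabla .\tag{2}$$

Let $P^u_t$ be the transition kernel under the constant control $u$. The observed transitions for this control start from a probability density $\mu(\cdot,u)$ on $\Omega$, which the learner need not know. We use two sets of assumptions.

**(A)** $b$ and $r$ are Lipschitz. $\sigma$ and $\mu$ are of class $C^{1,\nu}$ for some $\nu\in(0,1]$, and $\mu>0$.

**(B)** $b,\sigma,r,\mu$ are of class $C^\infty$, $\mu>0$, and $a\ge\lambda I$ for some $\lambda>0$.

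We need three known facts.

- Under (A), $V$ is the continuous viscosity solution of (2), and every bounded subsolution lies below every bounded supersolution [12, 13].
- Under (B), $V\in C^{2,\theta}$ for some $\theta\in(0,1)$, by the Evans–Krylov theory [14].
- If (B) holds and $\sigma$ does not depend on $u$, then (2) says that $\frac12a:D^2V$ equals a Lipschitz function. Hence $V\in W^{3,p}$ for all $p<\infty$ [15, Theorem 9.19].

Constants may depend on the problem and on $\mu$, but never on $h$ or $\tau$. We write $O(\tau^\infty)$ for a term that is $O(\tau^p)$ for every $p$.

## 3 A Crossing Model for Observed CDP's

Let $1/h$ be an integer. Let $\Omega_h$ consist of the centers of the cells $A(x)=x+[-h/2,h/2)^n$ that tile $\Omega$. Each control is treated separately, so we often omit $u$.

**Definition 1** *The observed data for cell size $h$ and sampling interval $\tau$ are*

$$q(x,y)=\frac1{h^n}\int_{A(x)}\mu(z)P_\tau(z,A(y))\,dz,\qquad \rho(x)=\frac1{h^n}\int_{A(x)}\mu(z)\,\mathbb E_z\!\int_0^\tau r(\xi(t))\,dt\,dz,$$

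*for $x,y\in\Omega_h$. We put $m(x)=\sum_yq(x,y)$.*

For $\mu\equiv1$ these are exactly the transition probabilities and reinforcements of [1, Definition 1].

Extend the grid and $q$ periodically, and let $H=1_{[0,\infty)}$. For a point $c$, the quantity

$$\chi_i(y,y')=H(y_i'-c_i)-H(y_i-c_i)$$

is the signed indicator that the step $y\to y'$ crosses the hyperplane $\{z_i=c_i\}$. All sums in (3) and (4) run over pairs of grid points with $|y'-y|_\infty\le R:=h+\tau^{1/3}$. At a face center $c\in\Omega_h+\frac h2e_i$ define the net and total crossings

$$F_i(c)=h\sum_{y\in c+\mathbb Re_i}\sum_{y'}\chi_i\,q(y,y'),\qquad S_i(c)=h\sum_{y\in c+\mathbb Re_i}\sum_{y'}|\chi_i|\,q(y,y').\tag{3}$$

At a corner $c\in\Omega_h+\frac h2(e_i+e_j)$, $i\ne j$, define

$$K_{ij}(c)=h^2\sum_{y\in c+\mathbb Re_i+\mathbb Re_j}\sum_{y'}\chi_i\chi_j\,q(y,y').\tag{4}$$

For a face center $c$, let $m(c)$ be the mean of $m$ over the two adjacent cells, and put

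$$\alpha_i(c)=\frac{\pi\,S_i(c)^2}{2\tau\,m(c)}.$$

Let $\ell$ be the smallest number in $\{h/2,3h/2,\dots\}$ with $\ell\ge\sqrt\tau$. Then $\max(h/2,\sqrt\tau)\le\ell\le h+\sqrt\tau$. The *identified coefficients* at $x\in\Omega_h$ are given by

$$\begin{aligned}
m(x)\,\hat a_{ii}(x)&=\tfrac12\sum_\pm\alpha_i(x\pm\ell e_i),\\
m(x)\,\hat a_{ij}(x)&=\frac1{2\tau}\sum_\pm K_{ij}\big(x\pm\ell(e_i+e_j)\big)\qquad(i\ne j),\\
m(x)\,\hat b_i(x)&=\frac1{2\tau}\sum_\pm F_i(x\pm\ell e_i)+\frac{\alpha_i(x+\ell e_i)-\alpha_i(x-\ell e_i)}{4\ell},\\
m(x)\,\hat r(x)&=\rho(x)/\tau .
\end{aligned}\tag{5}$$

To obtain a Markov chain we decompose $\hat a$ along lattice directions. This is an explicit version of the lemma of Motzkin and Wasow [16]. For an integer $N\ge1$ put $\kappa=n/(2N^2)$. For a symmetric matrix $\mathbf A$, let $\zeta^1,\dots,\zeta^n$ be the columns of $(\mathbf A-\kappa I)_+^{1/2}$, where $+$ denotes the positive part. Set

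$$\gamma_v^0=N^{-2}\sum_{l=1}^n\prod_{i=1}^n\big(1-|N\zeta_i^l-v_i|\big)_+,\qquad v\in\mathbb Z^n\setminus\{0\}.$$

The product is the probability of obtaining $v$ when the coordinates of $N\zeta^l$ are rounded independently and without bias. Each rounding has variance at most $1/4$. Therefore

$$\sum_v\gamma^0_vvv^T=(\mathbf A-\kappa I)_++\operatorname{diag}(d_i),\qquad 0\le d_i\le\kappa/2 .$$

Put $\gamma_{e_i}=\gamma^0_{e_i}+\kappa-d_i$, and $\gamma_v=\gamma_v^0$ for all other $v$. Then

$$\sum_v\gamma_v(\mathbf A)\,vv^T=\mathbf A_\kappa:=(\mathbf A-\kappa I)_++\kappa I,\qquad\gamma_v\ge0,\qquad\gamma_{e_i}\ge\kappa/2 .\tag{6}$$

For bounded $\mathbf A$, only directions with $|v|\le CN$ occur. For fixed $N$, the weights are Lipschitz on bounded subsets of $\{\mathbf A\ge\frac32\kappa I\}$, and there $\mathbf A_\kappa=\mathbf A$.

Write $\Delta_vf(x)=h^{-2}(f(x+hv)-2f(x)+f(x-hv))$, and let $\nabla_h$ be the central difference gradient.

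**Definition 2** *Given $(\hat a,\hat b,\hat r)$ on $\Omega_h\times U$, let $N$ be the smallest positive integer for which either $\hat a\ge2\kappa I$ everywhere or $N\ge h^{-1/3}$. The crossing chain has cost rate $\hat r$ and generators*

$$\hat{\mathcal L}^uf=\tfrac12\sum_v\gamma_v(\hat a(\cdot,u))\,\Delta_vf+\hat b(\cdot,u)\cdot\nabla_hf .$$

*Its value function $\hat V$ solves*

$$\min_{u\in U}\{\hat{\mathcal L}^u\hat V-\beta\hat V+\hat r(\cdot,u)\}=0\quad\text{on }\Omega_h.\tag{7}$$

The jump rates are nonnegative when $h|\hat b|\le\kappa/2$. In that case, let $t_h$ be the reciprocal of the largest total rate. Then (7) is the Bellman equation of a finite Markov Decision Problem with transition matrices $I+t_h\hat{\mathcal L}^u$ and discount factor $(1+\beta t_h)^{-1}$, so it has a unique solution.

We call the chain *locally consistent* if its drift and second moment per unit time tend uniformly to $b$ and $a$, and its jump sizes tend to zero. This gives the consistency conditions of [1, 2] for the time step $t_h$.

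**Theorem 3** *Let $h$ and $\tau$ be sufficiently small. No relation between them is assumed.*

*(a) Under (A), the crossing chain with coefficients (5) has nonnegative rates. As $(h,\tau)\to(0,0)$ it is locally consistent, and*

$$\max_{\Omega_h}|\hat V-V|\to0 .$$

*(b) Under (B), if $\sigma$ does not depend on the control,*

$$\max_{\Omega_h}|\hat V-V|\le C(h^2+\tau).$$

*If $\sigma$ depends on the control, the bound holds with $h^\theta$ in place of $h^2$, where $\theta$ is the exponent from section 2.*

*(c) Under (B), fix $k\ge1$ and suppose that the data on $\Omega_h$ are given for the intervals $\tau,2\tau,\dots,k\tau$. From these data one can compute coefficients on any grid $\Omega_{h'}$ with sufficiently small $h'$ such that the chain of Definition 2 on that grid satisfies*

$$\max_{\Omega_{h'}}|\hat V-V|\le C_k\big((h')^2+h^{2k}+\tau^k\big).$$

*Here $(h')^2$ is replaced by $(h')^\theta$ if $\sigma$ depends on the control.*

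## 4 Identification by Counting Crossings

In practice $q$ and $\rho$ are replaced by averages over $M$ observed transitions per control.

---

0. **For each** $u\in U$, perform steps 1 to 3.
1. **Observe** $M$ transitions of duration $\tau$ with the control held at $u$.
2. **Set** $q(x,y)$ to the number of transitions $x\to y$, divided by $Mh^n$. **Set** $\rho(x)$ to the total cost of the transitions starting in $A(x)$, divided by $Mh^n$.
3. **Compute** the crossings (3), (4) and the coefficients (5).
4. **Solve** (7).

---

We first analyze the exact data of Definition 1. Put $\varepsilon=\sqrt\tau$, and let $Y_t(\varepsilon,z)$ solve

$$dY_t=\varepsilon\,b(z+\varepsilon Y_t)\,dt+\sigma(z+\varepsilon Y_t)\,dW_t,\qquad Y_0=0,\quad 0\le t\le1.\tag{8}$$

Then $z+\varepsilon Y_t$ has the law of $\xi(\tau t)$ started at $z$, as a process in $\mathbb R^n$. All moments of $Y_t$ are bounded uniformly. Below, $Y$ denotes the value at time 1 and $Y^i$ its $i$-th coordinate. For $c,w\in\mathbb R^n$ let

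$$X_i=H\big(w_i+Y^i(\varepsilon,c+\varepsilon w)\big)-H(w_i),$$

and define the following functions of $(\varepsilon,c)$:

$$\mathsf f_i=\frac1\varepsilon\int_{\mathbb Re_i}\mu(c+\varepsilon w)\,\mathbb EX_i\,dw,\qquad \mathsf s_i=\int_{\mathbb Re_i}\mu(c+\varepsilon w)\,\mathbb E|X_i|\,dw,$$

$$\mathsf k_{ij}=\int_{\mathbb Re_i+\mathbb Re_j}\mu(c+\varepsilon w)\,\mathbb EX_iX_j\,dw,\qquad \mathsf g=\mu(c)\int_0^1\mathbb E\,r(c+\varepsilon Y_t(\varepsilon,c))\,dt .$$

These functions do not involve $h$. We write $\langle\cdot\rangle$ for the average over shifts of $c$ by $[-h/2,h/2]$ in those coordinates in which $w$ is not integrated. For $\mathsf g$ this means all coordinates.

**Lemma 4** *Under (A), $\rho/\tau=\langle\mathsf g\rangle$. Up to errors $O(\tau^\infty)$, uniformly in small $h$,*

$$F_i/\tau=\langle\mathsf f_i\rangle,\qquad S_i/\sqrt\tau=\langle\mathsf s_i\rangle,\qquad K_{ij}/\tau=\langle\mathsf k_{ij}\rangle .$$

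*Proof.* The first identity follows from the definitions. The hyperplanes in (3) and (4) cut no cell. Hence $\chi_i$ is unchanged when the cell centers are replaced by the true end points of the transition. For the process in $\mathbb R^n$, without the restriction $|y'-y|_\infty\le R$, the substitution $z=c+\varepsilon w$ therefore gives the other identities exactly.

A displacement of size at least $t$ has probability at most $C_p(\varepsilon/t)^p$. The restriction removes only displacements larger than $\tau^{1/3}$, and a crossing from $z$ requires a displacement of at least $|z_i-c_i|$. Integrating over the line or plane shows that the removed part is $O(\tau^\infty)$. Passing to the torus adds only displacements of size at least $1/2$, from points within distance $R+h$ of $c$. These also contribute $O(\tau^\infty)$. ∎

**Lemma 5** *Under (A), uniformly in $c$,*

$$\mathsf f_i=\mu b_i-\tfrac12\partial_i(\mu a_{ii})+O(\varepsilon^{\nu/2}),\qquad \mathsf k_{ij}=\mu a_{ij}+O(\varepsilon^{3/8}),\qquad\mathsf g=\mu r+O(\varepsilon).$$

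*Moreover $\mathsf s_i=\mu\sqrt{2a_{ii}/\pi}+\mathsf e_i$, where*

$$|\mathsf e_i|\le C\varepsilon,\qquad\sqrt{a_{ii}}\,|\mathsf e_i|\le C\varepsilon^{1+\nu/2}.\tag{9}$$

*Proof.* The claim for $\mathsf g$ holds because $r$ is Lipschitz. From now on, coefficients are evaluated at $c$, and $\sigma_i$ is the $i$-th row of $\sigma$. Put

$$Z=\sigma W_1,\qquad B_{il}=\partial_l\sigma_i\cdot W_1,\qquad Y'_i=b_i+\sum_l\int_0^1(\sigma W_t)_l\,\partial_l\sigma_i\cdot dW_t .$$

Let $\|\cdot\|_p$ be the norm of $L^p(\mathbb P)$. Equation (8) and the Burkholder inequality give $\|Y_t(\varepsilon,c+\varepsilon w)-\sigma W_t\|_p\le C_p\varepsilon(1+|w|)$. Insert this into the first order Taylor expansion of $\sigma$ in (8), and use that $b$ is Lipschitz. The result is

$$\big\|Y(\varepsilon,c+\varepsilon w)-Z-\varepsilon(Y'+Bw)\big\|_p\le C_p\,\varepsilon^{1+\nu}(1+|w|^2).\tag{10}$$

*One hyperplane.* Let $w=se_i$ with $s\in\mathbb R$. Put $\Gamma=Y_i'-B_{ii}Z_i$ and $T=Z_i+\varepsilon\Gamma$. By (10),

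$$s+Y^i=(1+\varepsilon B_{ii})(s+T)+\mathcal R(s),\qquad\|\mathcal R(s)\|_p\le C_p\varepsilon^{1+\nu}(1+s^2).$$

Let $\delta=\varepsilon^{1+\nu/2}$. For each $s$ with $|s|\le\varepsilon^{-\nu/8}$, Markov's inequality shows that $|\mathcal R(s)|\le\delta$ and $\varepsilon|B_{ii}|\le1/2$, except with probability $O(\varepsilon^\infty)$. When both hold, $H(s+Y^i)\ne H(s+T)$ forces $|s+T|\le2\delta$. For larger $|s|$, a disagreement forces $\max(|Y^i|,|T|)\ge|s|$, which has probability at most $C_p|s|^{-p}$. By Fubini's theorem,

$$\int_{\mathbb R}\mathbb P\big(H(s+Y^i)\ne H(s+T)\big)\,ds\le C\delta .$$

It follows that $\varepsilon\mathsf f_i=\mathbb E\Psi+O(\delta)$ and $\mathsf s_i=\mathbb E[\operatorname{sign}(T)\Psi]+O(\delta)$, where

$$\Psi=\int_{-T}^0\mu(c+\varepsilon se_i)\,ds=\mu T-\tfrac12\varepsilon\,\partial_i\mu\,T^2+O(\varepsilon^{1+\nu}|T|^{2+\nu}).$$

We have

$$\mathbb ET=\varepsilon(b_i-\partial_i\sigma_i\cdot\sigma_i)=\varepsilon(b_i-\tfrac12\partial_ia_{ii}),\qquad \mathbb ET^2=a_{ii}+O(\varepsilon).$$

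This proves the claim for $\mathsf f_i$.

Since $Z_i$ is symmetric, $\mathbb E[T|T|]=O(\varepsilon)$. Hence $\mathsf s_i=\mu\,\mathbb E|T|+O(\delta)$. Replacing $W$ by $-W$ changes the sign of $Z_i$ and preserves $\Gamma$. Therefore

$$\mathbb E|T|=\tfrac12\mathbb E\big(|Z_i+\varepsilon\Gamma|+|Z_i-\varepsilon\Gamma|\big)=\mathbb E\max(|Z_i|,\varepsilon|\Gamma|).$$

This exceeds $\mathbb E|Z_i|=\sqrt{2a_{ii}/\pi}$ by $\mathbb E(\varepsilon|\Gamma|-|Z_i|)_+$, which is $O(\varepsilon)$. If $a_{ii}>0$, Hölder's inequality also bounds the excess by

$$\varepsilon^{3/2}\,\mathbb E\big[|\Gamma|^{3/2}|Z_i|^{-1/2}\big]\le C\varepsilon^{3/2}\big(\mathbb E|Z_i|^{-3/4}\big)^{2/3}\le C\varepsilon^{3/2}a_{ii}^{-1/4}.$$

As $\varepsilon^{3/2}\le\delta$, this proves (9).

*Two hyperplanes.* If $X_iX_j\ne0$, then $|Y|_\infty\ge|w|_\infty$. So the region $|w|_\infty>\varepsilon^{-1/8}$ contributes $O(\varepsilon^\infty)$, and the same is true with $Z$ in place of $Y$. In the remaining square, $|Y-Z|\le\varepsilon^{1/2}$ except with probability $O(\varepsilon^\infty)$. Replacing $Y$ by $Z$ then changes $X_iX_j$ only on two strips of total area $O(\varepsilon^{3/8})$. After this replacement, the integral of $X_iX_j$ over the plane is $Z_iZ_j$. Replacing $\mu(c+\varepsilon w)$ by $\mu(c)$ costs a further $O(\varepsilon)$. Since $\mathbb EZ_iZ_j=a_{ij}$, the claim follows. ∎

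**Lemma 6** *Under (B), the functions $\mathsf f_i,\mathsf s_i,\mathsf k_{ij},\mathsf g$ extend to $C^\infty$ functions on $[-1,1]\times\Omega$ that are even in $\varepsilon$.*

*Proof.* Equation (8) makes sense for all $\varepsilon\in[-1,1]$. We use the following standard results of Malliavin calculus; see [17], where this rescaling is studied, and [18, Chapter 2].

- $Y_t$ is smooth in $(\varepsilon,z)$, and it and all its derivatives in these parameters are uniformly bounded in every Malliavin–Sobolev space.
- By uniform ellipticity, the inverse Malliavin matrix of $Y$ has uniformly bounded moments of all orders.
- Consequently, integration by parts gives $|\mathbb E[Ge^{\mathrm i\zeta\cdot Y}]|\le C_p(1+|\zeta|)^{-p}$ for every $p$, whenever $G$ is bounded in all these spaces.

Every derivative of $\mathbb Ee^{\mathrm i\zeta\cdot Y}$ in $(\varepsilon,z,\zeta)$ is a finite sum of such expectations multiplied by monomials in $\zeta$. By Fourier inversion, $Y$ has a smooth density $\mathsf p(\varepsilon,z,y)$. All its derivatives decay faster than any power of $|y|$, uniformly in $(\varepsilon,z)$. Now

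$$\varepsilon\,\mathsf f_i=\int_{\mathbb Re_i}\int_{\mathbb R^n}\big(H(w_i+y_i)-H(w_i)\big)\,\mu(c+\varepsilon w)\,\mathsf p(\varepsilon,c+\varepsilon w,y)\,dy\,dw,$$

and there are analogous formulas for $\mathsf s_i$ and $\mathsf k_{ij}$. The integrands vanish unless $|w|\le|y|$. We may therefore differentiate under the integrals any number of times.

The process $-Y_t(\varepsilon,z)$ solves (8) with $(-\varepsilon,-W)$ in place of $(\varepsilon,W)$. Thus $\mathsf p(-\varepsilon,z,-y)=\mathsf p(\varepsilon,z,y)$. The substitution $(w,y)\to(-w,-y)$ changes the sign of each difference of Heaviside functions almost everywhere. Hence $\varepsilon\mathsf f_i$ is odd, while $\mathsf s_i$ and $\mathsf k_{ij}$ are even. A smooth odd function divided by $\varepsilon$ is smooth and even.

Finally, $\mathsf g$ is smooth because $Y_t$ is. It is even because the law of $\varepsilon Y_t$ does not depend on the sign of $\varepsilon$. ∎

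For coefficients given on a grid, let $\eta$ denote the maximum of $|\hat a-a|+|\hat b-b|+|\hat r-r|$ over all grid points and controls. Matrices carry the operator norm.

**Proposition 7** *Let $h$ and $\tau$ be small.*

*(a) Under (A), the coefficients (5) satisfy $\eta\le C(h+\sqrt\tau)^{\nu/4}$.*

*(b) Under (B), they satisfy $\eta\le C(h^2+\tau)$.*

*(c) Under (B), the data for $\tau,\dots,k\tau$ yield coefficients at every point of $\Omega$ with $\eta\le C_k(h^{2k}+\tau^k)$.*

*Proof.* (a) The delicate term is the difference quotient of $\alpha_i$, which requires an error $o(\ell)$ in $\alpha_i$. The function $f=\sqrt{a_{ii}}=|\sigma_i|$ is Lipschitz. By (9),

$$\langle f\rangle\langle|\mathsf e_i|\rangle\le\langle f|\mathsf e_i|\rangle+Ch\varepsilon\le C(\varepsilon^{1+\nu/2}+h\varepsilon).$$

Since $f$ oscillates by $O(h)$ on a face, $\langle\mu f\rangle^2=\langle\mu\rangle\langle\mu a_{ii}\rangle+O(h^2)$. Hence

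$$\tfrac\pi2\langle\mathsf s_i\rangle^2=\langle\mu\rangle\langle\mu a_{ii}\rangle+O(\ell^{1+\nu/2}).$$

A centered average of a $C^{1,\nu}$ function differs from its central value by $O(h^{1+\nu})$. This applies to $\langle\mu\rangle$, $\langle\mu a_{ii}\rangle$ and $m(c)$. With Lemma 4 we obtain

$$\alpha_i(c)=(\mu a_{ii})(c)+O(\ell^{1+\nu/2}).$$

The difference quotient in (5) is therefore $\frac12\partial_i(\mu a_{ii})(x)+O(\ell^{\nu/2})$. It cancels the derivative term in the expansion of $\mathsf f_i$. The remaining terms follow directly from Lemmas 4 and 5, together with $m(x)=\mu(x)+O(h)$.

(b) By Lemma 6, each of the four functions differs from its value at $\varepsilon=0$ by $O(\tau)$, together with all its derivatives in $c$. The values at $\varepsilon=0$ are given by Lemma 5. Centered averaging changes a smooth function and its derivatives by $O(h^2)$.

Regard $m(c)$ as the average of $\mu$ over a box centered at an arbitrary point $c$. Then

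$$\Phi_i=\frac{\pi\langle\mathsf s_i\rangle^2}{2m}\quad\text{satisfies}\quad\|\Phi_i-\mu a_{ii}\|_{C^1}\le C(h^2+\tau).$$

By Lemma 4, $\alpha_i=\Phi_i+O(\tau^\infty)$ at face centers. The last error may be divided by $\ell\ge\sqrt\tau$. The symmetric means and central differences in (5) add $O(\ell^2)=O(h^2+\tau)$. This proves (b).

(c) Choose weights $\omega_1,\dots,\omega_k$ with $\sum_l\omega_l=1$ and $\sum_l\omega_l\,l^s=0$ for $1\le s<k$. Let $\mathsf u$ be one of $\mathsf f_i,\mathsf s_i,\mathsf k_{ij},\mathsf g,\mu$, and put

$$\mathsf u^\sharp=\sum_{l=1}^k\omega_l\,\mathsf u(\sqrt{l\tau},\cdot).$$

By Lemma 6, all derivatives of $\mathsf u^\sharp$ are bounded, and $\|\mathsf u^\sharp-\mathsf u(0,\cdot)\|_{C^1}\le C\tau^k$. By Lemma 4, the data give $\langle\mathsf u^\sharp\rangle$ on a translate of $h\mathbb Z^n$, up to $O(\tau^\infty)$. For $\mathsf u=\mu$ these averages are the numbers $m(x)$.

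Fix $z$ and put $\ell'=h\lceil\sqrt\tau/h\rceil$. Choose a tensor block of $(2k+1)^n$ of these lattice points, with spacing $\ell'$, within distance $C\ell'$ of $z$. Interpolate the data by a polynomial of degree at most $2k$ in each variable. On this polynomial space, $\langle\cdot\rangle$ is the identity plus an operator that lowers degrees, so it is invertible. Apply its inverse to the interpolant.

The whole procedure reproduces polynomials of degree $2k$. After scaling by $\ell'$ it is uniformly bounded, because $h\le\ell'$. By Taylor's theorem it returns the value and the gradient of $\mathsf u^\sharp$ at $z$ with error $O((\ell')^{2k}+\tau^\infty/\ell')$. Since $\sqrt\tau\le\ell'\le h+\sqrt\tau$, we obtain the value and gradient of $\mathsf u(0,\cdot)$ with error $O(h^{2k}+\tau^k)$.

By Lemma 5, at $\varepsilon=0$,

$$\mu a_{ii}=\frac{\pi\mathsf s_i^2}{2\mu},\qquad\mu a_{ij}=\mathsf k_{ij},\qquad\mu b_i=\mathsf f_i+\tfrac12\partial_i\Big(\frac{\pi\mathsf s_i^2}{2\mu}\Big),\qquad\mu r=\mathsf g .$$

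Insert the recovered values and gradients into these formulas. As $\mu$ is bounded below, the errors keep their order. ∎

## 5 Application of Finite Difference Techniques

It remains to estimate the solution of (7) in terms of $h$ and $\eta$. For general uniformly elliptic Bellman equations, Krylov [19] proved the order $h^{2/3}$ for difference schemes. With drift control we need order two, although $V$ need not have four derivatives. We combine two classical tools: averaging operators that put the truncation error in divergence form [20], and Stampacchia's truncation method [21]. The minimum over controls is handled by a concavity argument.

In this section $(f,g)=h^n\sum_{\Omega_h}fg$, and $\|\cdot\|_p$ denotes the corresponding grid norms. Let $D_vf(x)=(f(x+hv)-f(x))/h$. The adjoint of $D_v$ is $D_{-v}$, and $\Delta_v=-D_{-v}D_v$.

**Lemma 8** *Let $v$ range over a fixed finite subset of $\mathbb Z^n$ containing $e_1,\dots,e_n$. Let*

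$$L=\tfrac12\sum_v\gamma_v(x)\Delta_v+\tilde b(x)\cdot\nabla_h$$

*have nonnegative jump rates. Assume that $\tilde b$ is bounded, that the $\gamma_v\ge0$ are bounded and Lipschitz on the grid, and that $\gamma_{e_i}\ge c_0>0$, all uniformly in $h$. Let $\max(n,2)<p<\infty$. Then*

$$(\beta-L)e\le g_0+\sum_vD_vg_v\quad\text{implies}\quad\max e\le C\,\mathcal G,\qquad\mathcal G:=\|g_0\|_p+\sum_v\|g_v\|_p .$$

*Proof.* Put $\|\varphi\|_{H}^2=\|\varphi\|_2^2+\sum_i\|D_{e_i}\varphi\|_2^2$. Then $\|D_{\pm v}\varphi\|_2\le C\|\varphi\|_H$. Summation by parts gives

$$-(\gamma_v\Delta_v\varphi,\varphi)=\big(\gamma_v(\cdot+hv)D_v\varphi,D_v\varphi\big)+(D_v\varphi,\varphi D_v\gamma_v).$$

By Young's inequality there are $\Lambda>\beta$ and $c_1>0$, independent of $h$, with $((\Lambda-L)\varphi,\varphi)\ge c_1\|\varphi\|_H^2$.

Let $f$ solve $(\Lambda-L)f=g:=g_0+\sum_vD_vg_v$. For $t\ge0$ put $f_t=(f-t)_+$ and $\Theta(t)=h^n\#\{f>t\}$. Because the rates are nonnegative, $(\Lambda-L)f_t\le g$ on $\{f>t\}$. Multiply by $f_t$ and sum. Since $D_{-v}f_t$ is supported on a set of measure at most $2\Theta(t)$,

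$$c_1\|f_t\|_H^2\le(g_0,f_t)+\sum_v(g_v,D_{-v}f_t)\le C\,\mathcal G\,\Theta(t)^{1/2-1/p}\|f_t\|_H .$$

Choose $s$ with $\max(0,\frac12-\frac1n)<\frac1s<\frac12-\frac1p$. The Sobolev inequality, applied to multilinear interpolants, gives $\|f_t\|_s\le C\|f_t\|_H$. For $t'>t$ we obtain

$$\Theta(t')\le\Big(\frac{C\mathcal G}{t'-t}\Big)^s\,\Theta(t)^{s(1/2-1/p)}.$$

The last exponent exceeds 1, and $\Theta\le1$. Stampacchia's lemma [21, Chapter II, Lemma B.1] says that such a nonincreasing function vanishes at $C'\mathcal G$. The same argument applies to $-f$, so $\|f\|_\infty\le C'\mathcal G$.

Finally, $(\beta-L)(e-f)\le(\Lambda-\beta)f$. Evaluating this at a maximum point of $e-f$ completes the proof. ∎

**Proposition 9** *Let arbitrary coefficients on $\Omega_h$, with $\hat a$ symmetric, have error $\eta$. Let $h$ and $\eta$ be small.*

*(a) Under (A), the chain of Definition 2 has nonnegative rates. As $h,\eta\to0$ it is locally consistent and $\max|\hat V-V|\to0$.*

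*(b) Under (B), $\max|\hat V-V|\le C(h^\theta+\eta)$. If $\sigma$ does not depend on $u$, then $\max|\hat V-V|\le C(h^2+\eta)$.*

*Proof.* We always have $N\le\lceil h^{-1/3}\rceil$, so $\kappa$ is at least a constant times $h^{2/3}$. Thus $h|\hat b|\le\kappa/2$ for small $h$, and the rates are nonnegative. Write $\hat{\mathcal F}[f]$ for the left side of (7) with $f$ in place of $\hat V$. The maximum principle gives

$$\|f-\hat V\|_\infty\le\beta^{-1}\|\hat{\mathcal F}[f]\|_\infty .\tag{11}$$

(a) If $\hat a\ge2\kappa I$, then $\hat a_\kappa=\hat a$. Otherwise $\kappa\le Ch^{2/3}$, and $|\hat a_\kappa-\hat a|\le\kappa+\eta$ because $a\ge0$. In both cases $|\hat a_\kappa-a|\le C(h^{2/3}+\eta)$.

The drift and the second moment of the chain per unit time are $\hat b$ and $\hat a_\kappa$. Its jumps have size $O(hN)=O(h^{2/3})$. This is local consistency.

Since $\sum_v\gamma_v|v|^4\le CN^2\operatorname{tr}\hat a_\kappa$, Taylor's theorem gives

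$$|\hat{\mathcal L}^u\varphi-\mathcal L^u\varphi|\le C_\varphi(h^{2/3}+\eta)$$

for every smooth $\varphi$. The scheme is therefore consistent and monotone. It is stable by (11) with $f=0$. By the theorem of Barles and Souganidis [22], the upper and lower relaxed limits of $\hat V$ are a subsolution and a supersolution of (2). The comparison principle gives uniform convergence to $V$.

(b) Now $\hat a\ge\frac\lambda2I$. Hence $N$ is bounded, and for small $h$ it is selected by the condition $\hat a\ge2\kappa I$. For small $\eta$ we also have $a\ge\frac32\kappa I$ on the grid. All directions that occur for $a$ or $\hat a$ lie in a fixed finite set $\mathcal E$, which contains $e_1,\dots,e_n$. Since $V\in C^{2,\theta}$, we have $\hat{\mathcal F}[V]=O(h^\theta+\eta)$. The first claim follows from (11).

Assume from now on that $\sigma$ does not depend on $u$. Let $\mathcal F$ be the scheme with the exact coefficients and the same $N$:

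$$\mathcal F[f]=\tfrac12\sum_v\gamma_v\Delta_vf+\min_u\{b^u\cdot\nabla_hf+r^u\}-\beta f .$$

Here $b^u=b(\cdot,u)$, $r^u=r(\cdot,u)$, and the weights $\gamma_v=\gamma_v(a(x))$ are Lipschitz on the grid. Let $V_h$ solve $\mathcal F[V_h]=0$.

*Step 1: averaging.* Put $\partial_v=v\cdot\nabla$ and

$$M_vf(x)=\int_{-1/2}^{1/2}f(x+thv)\,dt,\qquad\mathcal M=\prod_{v\in\mathcal E}M_v,\qquad\tilde V=\mathcal MV .$$

The operator $\mathcal M$ is convolution with a symmetric probability measure supported in $\{|y|_1\le L_0h\}$, for a fixed integer $L_0$. Thus $\|\tilde V-V\|_\infty\le Ch^2$, and $\tilde V$ is bounded in $C^2$.

Fix $p>\max(n,2)$. Let $\mathcal B_x$ be the ball around $x$ whose radius is a fixed multiple of $h$, large enough to contain all points used below. Put

$$\Xi(x)=1+\Big(\frac1{|\mathcal B_x|}\int_{\mathcal B_x}|D^3V|^p\Big)^{1/p}.$$

The balls have bounded overlap and $V\in W^{3,p}$, so $\|\Xi\|_p\le C$. By Morrey's inequality, $D^2V$ oscillates by at most $Ch\,\Xi(x)$ on $\mathcal B_x$. Define

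$$G^u=b^u\cdot\nabla V+r^u,\qquad G=\min_uG^u .$$

The function $G$ is Lipschitz. On $\mathcal B_x$, the functions $\nabla V$ and $G^u$ differ from their affine Taylor polynomials at $x$ by $O(h^2\Xi(x))$.

*Step 2: the residual of $\tilde V$.* We have $\Delta_v=M_v^2\partial_v^2$ and $M_v\partial_vf=D_v[f(\cdot-hv/2)]$. Write $\mathcal M=M_v\mathcal M^v$. Then

$$\Delta_v\tilde V-\partial_v^2\tilde V=D_vf_v,\qquad f_v(x)=\big[(M_v^2-I)\mathcal M^v\partial_vV\big](x-hv/2).$$

The operator $(M_v^2-I)\mathcal M^v$ annihilates affine functions, so $f_v=O(h^2\Xi)$. Since $\gamma_v$ is Lipschitz,

$$\gamma_vD_vf_v=D_v\big[\gamma_v(\cdot-hv)f_v\big]+O(h^2\Xi).$$

By (6), $\sum_v\gamma_v\partial_v^2\tilde V=a:D^2\tilde V$. The symmetry of $\mathcal M$ and the smoothness of $a$ give

$$\begin{aligned}&a(x):D^2\tilde V(x)-\mathcal M(a:D^2V)(x)\\&\qquad=\int\big(a(x)-a(x+y)\big):\big(D^2V(x+y)-D^2V(x)\big)\,\mathcal M(dy)+O(h^2)=O(h^2\Xi).\end{aligned}$$

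Equation (2) reads $\frac12a:D^2V=\beta V-G$. Hence

$$\tfrac12a:D^2\tilde V=\beta\tilde V-\mathcal MG+O(h^2\Xi).$$

Each component of $\nabla_h\tilde V$ is a symmetric average of the same component of $\nabla V$. The minimum in $\mathcal F[\tilde V]$ therefore equals $G+O(h^2\Xi)$. Altogether,

$$\mathcal F[\tilde V]=\sum_vD_vg_v+(G-\mathcal MG)+O(h^2\Xi),\qquad g_v=O(h^2\Xi).\tag{12}$$

*Step 3: the switching term.* Where the minimizing control changes, $G-\mathcal MG$ can be of order $h$. Fix $x$ and put

$$\phi(y)=\min_u\{G^u(x)+\nabla G^u(x)\cdot y\},\qquad\psi(y)=2\phi(0)-\phi(y)-\phi(-y).$$

The function $\phi$ is concave, so $\psi$ is nonnegative, even and convex. By Step 1, $G(x+y)=\phi(y)+O(h^2\Xi)$. Thus

$$G(x)-\mathcal MG(x)=\tfrac12\int\psi\,d\mathcal M+O(h^2\Xi).$$

On $\{|y|_1\le L_0h\}$ the convex function $\psi$ is largest at a vertex. It is therefore bounded there by

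$$\sum_i\psi(L_0he_i)=-h^2\sum_i\Delta_{L_0e_i}G(x)+O(h^2\Xi).$$

We conclude that

$$-Ch^2\Xi\le G-\mathcal MG\le-\tfrac12h^2\sum_i\Delta_{L_0e_i}G+Ch^2\Xi .\tag{13}$$

Moreover, $h^2\Delta_vG=D_v[h^2D_vG(\cdot-hv)]$, and the bracket is $O(h^2)$ because $G$ is Lipschitz. By (12) and (13), each of $\mathcal F[\tilde V]$ and $-\mathcal F[\tilde V]$ is bounded above by an expression of the form in Lemma 8, with $\mathcal G\le Ch^2$.

*Step 4: conclusion.* Put $e=V_h-\tilde V$. The difference of the minima in $\mathcal F[V_h]$ and $\mathcal F[\tilde V]$ lies between the smallest and the largest of the numbers $b^u\cdot\nabla_he$. It therefore equals $\tilde b\cdot\nabla_he$ for some $\tilde b(x)$ in the convex hull of the $b^u(x)$. Thus

$$(\beta-L)e=\mathcal F[\tilde V],$$

with $L$ as in Lemma 8. Applying that lemma to $e$ and to $-e$ gives $\|V_h-\tilde V\|_\infty\le Ch^2$.

Consequently, $\nabla_hV_h$ and all $\Delta_vV_h$ are bounded uniformly in $h$. As the weights are Lipschitz functions of the matrix,

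$$\hat{\mathcal F}[V_h]=\hat{\mathcal F}[V_h]-\mathcal F[V_h]=O(\eta).$$

By (11), $\|\hat V-V_h\|_\infty\le C\eta$. Together with $\|\tilde V-V\|_\infty\le Ch^2$, this proves (b). ∎

*Proof of Theorem 3.* Parts (a) and (b) follow from the corresponding parts of Propositions 7 and 9. For (c), evaluate the coefficients of Proposition 7(c) on $\Omega_{h'}$ and apply Proposition 9(b) on that grid. ∎

A single trajectory does not in general visit a cell uniformly. This is the reason for allowing a general density $\mu$.

**Corollary 10** *Let $b,\sigma,r$ be smooth, and let $\sigma$ be uncontrolled with $a\ge\lambda I$. Run the algorithm of section 4 on one trajectory for each constant control, and call the result $\hat V_M$. For all small $h$ and $\tau$, almost surely,*

$$\limsup_{M\to\infty}\max_{\Omega_h}|\hat V_M-V|\le C(h^2+\tau).$$

*Proof.* For each constant control, the diffusion on $\Omega$ has a smooth positive invariant density $\mu$, which does not depend on $h$ or $\tau$. So (B) holds. The sampled process has a positive continuous transition density on a compact space and is thus uniformly ergodic. By the ergodic theorem, the empirical $q$ and $\rho$ converge almost surely to those of Definition 1. The formulas (5) are continuous in these finitely many numbers. Propositions 7(b) and 9(b) now give the claim. ∎

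## 6 An Example with Exactly Computed Transitions

We show that no choice of $\tau$ gives the recorded chain the accuracy of Theorem 3(b). Take

$$n=1,\quad b=0,\quad\sigma=1,\quad\mu=1,\quad\beta=1,\quad U=\{-1,1\},\quad r(x,u)=u\cos2\pi x .$$

The value function of the observed process of [1, Definition 1] solves

$$V_{h,\tau}=\min_u\{\rho^u+e^{-\tau}qV_{h,\tau}\}.$$

**Proposition 11** *There are $c_0,c_0'>0$ such that, for all small $h$ and $\tau$,*

$$\max_{\Omega_h}|V_{h,\tau}-V|\ge c_0\big(\tau+\min(1,h^2/\tau)\big)\ge c_0'\,h .$$

*Proof.* Let $f=|\cos2\pi x|$, and let $e_{h,\tau}$ denote the error. We have $V-\frac12V''=-f$. The matrix $q$ does not depend on $u$, and $(I-e^{-\tau}q)V_{h,\tau}=-\vartheta f$, where

$$\vartheta=\frac{\sin\pi h}{\pi h}\int_0^\tau e^{-2\pi^2t}dt=\tau\big(1-\pi^2\tau+O(h^2+\tau^2)\big).$$

The starting point is uniform in its cell. A step $X$ of the chain is therefore the unbiased random rounding of $W_\tau$ to $h\mathbb Z$. With $\{t\}$ the fractional part, the Fourier series of $\{t\}(1-\{t\})$ gives

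$$s:=\mathbb EX^2=\tau+h^2\sum_{j\ge1}\frac{1-e^{-2\pi^2j^2\tau/h^2}}{\pi^2j^2}.$$

For $h\ll\sqrt\tau$ the extra variance is close to $h^2/6$, twice Sheppard's correction. The first term of the series shows that $s/\tau-1\ge c_1\varrho$, where $\varrho=\min(1,h^2/\tau)$. From $X^2\le2W_\tau^2+2h^2$ and $\mathbb E[X^2\mid W_\tau]\le W_\tau^2+h|W_\tau|$ we get $\mathbb EX^4\le C(h^2+\tau)s$.

For $\omega\in\{0,4\pi\}$, the number $f_\omega=\int_0^1f\cos\omega x\,dx$ is positive. The Fourier coefficients of $f$ and $V$ decay at least quadratically, so the corresponding grid sums differ from the integrals by $O(h^2)$. Hence

$$(V,\cos\omega x)=-\frac{f_\omega}{1+\omega^2/2}+O(h^2),\qquad(V_{h,\tau},\cos\omega x)=-\frac{\vartheta\,(f_\omega+O(h^2))}{1-e^{-\tau}\,\mathbb E\cos\omega X}.$$

For $\omega=0$ we have $\vartheta/(1-e^{-\tau})=1+(\frac12-\pi^2)\tau+O(h^2+\tau^2)$. This gives

$$e_{h,\tau}\ge c_2\tau-C(h^2+\tau^2).$$

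For $\omega=4\pi$ the fourth moment bound gives

$$1-e^{-\tau}\,\mathbb E\cos\omega X=\tau\Big(1+\frac{\omega^2s}{2\tau}\Big)\big(1+O(h^2+\tau)\big),$$

and therefore

$$e_{h,\tau}\ge c_3\varrho-C(h^2+\tau).$$

Add a large fixed multiple of the first lower bound to the second. Since $h^2\le\max(h^2,\tau)\varrho$, the remainder terms are absorbed for small $h$ and $\tau$. This proves the first inequality. The second follows from $\tau+h^2/\tau\ge2h$. ∎

For $\tau=h^2$, the recorded chain in this example does not converge. The crossing chain, built from the same data, has error $O(h^2)$.

## 7 Discussion

Under (A), the condition $h/\tau\to0$ of [1] can be dropped altogether when the counts are read as crossings. The cell size and the sampling interval may then be chosen independently on every level of a multi-grid observation. Section 6 shows that a change of chain is necessary for this.

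We have worked on a periodic domain and assumed $C^{1,\nu}$ noise, so boundary conditions and merely Lipschitz noise are not covered. Under (A) alone we prove a rate for the coefficients but only convergence for the value functions. The number of observations needed for a given accuracy, and the performance of the resulting policies, are left open.

# References

[1] S. Pareigis. *Multi-Grid Methods for Reinforcement Learning in Controlled Diffusion Processes*, Advances in Neural Information Processing Systems 9, 1996.

[2] H. Kushner and P. Dupuis. *Numerical Methods for Stochastic Control Problems in Continuous Time*, Springer-Verlag, 1992.

[3] E. Bayraktar and A. D. Kara. *Approximate Q-Learning for Controlled Diffusion Processes and its Near Optimality*, arXiv:2203.07499.

[4] E. R. Jakobsen, A. Picarelli and C. Reisinger. *Improved Order 1/4 Convergence for Piecewise Constant Policy Approximation of Stochastic Control Problems*, arXiv:1901.01193.

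[5] E. Bayraktar, A. D. Kara, S. Pradhan and S. Yüksel. *Reinforcement Learning for Discounted and Ergodic Control of Diffusion Processes*, arXiv:2603.13155.

[6] Y. Zhu. *PhiBE: A PDE-based Bellman Equation for Continuous Time Policy Evaluation*, arXiv:2405.12535.

[7] W. Mou and Y. Zhu. *On Bellman Equations for Continuous-Time Policy Evaluation I: Discretization and Approximation*, arXiv:2407.05966.

[8] Y. Zhu, Y. P. Zhang and H. Zhang. *Optimal-PhiBE: A PDE-based Model-free Framework for Continuous-time Reinforcement Learning*, arXiv:2506.05208.

[9] D. Florens-Zmirou. *Statistics on Crossings of Discretized Diffusions and Local Time*, Stochastic Process. Appl. 39, 1991.

[10] S. Delattre and J. Jacod. *A Central Limit Theorem for Normalized Functions of the Increments of a Diffusion Process, in the Presence of Round-off Errors*, Bernoulli 3, 1997.

[11] M. Rosenbaum. *Integrated Volatility and Round-off Error*, Bernoulli 15(3), 687–720, 2009.

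[12] M. G. Crandall, H. Ishii and P.-L. Lions. *User's Guide to Viscosity Solutions of Second Order Partial Differential Equations*, Bull. Amer. Math. Soc. 27, 1992.

[13] W. H. Fleming and H. M. Soner. *Controlled Markov Processes and Viscosity Solutions*, 2nd ed., Springer, 2006.

[14] M. V. Safonov. *On the Classical Solution of Nonlinear Elliptic Equations of Second Order*, Math. USSR Izvestiya 33, 1989.

[15] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer-Verlag, 1983.

[16] T. S. Motzkin and W. Wasow. *On the Approximation of Linear Elliptic Differential Equations by Difference Equations with Positive Coefficients*, J. Math. Physics 31, 1953.

[17] S. Watanabe. *Analysis of Wiener Functionals (Malliavin Calculus) and its Applications to Heat Kernels*, Ann. Probab. 15, 1987.

[18] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed., Springer, 2006.

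[19] N. V. Krylov. *Rate of Convergence of Difference Approximations for Uniformly Nondegenerate Elliptic Bellman's Equations*, arXiv:1203.2905.

[20] B. S. Jovanović and E. Süli. *Analysis of Finite Difference Schemes*, Springer, 2014.

[21] D. Kinderlehrer and G. Stampacchia. *An Introduction to Variational Inequalities and Their Applications*, Academic Press, 1980.

[22] G. Barles and P. E. Souganidis. *Convergence of Approximation Schemes for Fully Nonlinear Second Order Equations*, Asymptotic Analysis 4, 271–283, 1991.
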